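\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}_{N,M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
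\newcommand{\MP}{\mu_{\rm MP}}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Short Proofs of the Mutual Information Formula and the Trace Relation for High-Rank Matrix Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a large rectangular matrix observed in additive Gaussian noise. Pourkamali and Macris proved that, for a bi-rotational invariant prior, the asymptotic mutual information is given by the limit of a log-spherical integral. We give a short elementary proof, which rests on the fact that the density of the singular values of the observation integrates to one. The proof also shows that the log-spherical integral converges, a point previously obtained from large deviation theory, and it evaluates the limit. We treat their other theorem as well, the trace relation behind the rectangular rotational invariant estimator. It follows from one divergence computation and a change of variables, with a smaller error term and no condition on the signal.
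\end{abstract}

\section{Introduction}

In \textit{matrix denoising} one observes $\bY=\sqrt{\lambda}\,\bS+\bZ$ and wants to recover the signal $\bS$ from under the noise $\bZ$. Two basic questions are how much information $\bY$ carries about $\bS$, and how the singular values of $\bY$ should be modified to estimate $\bS$. For rectangular matrices of high rank and Gaussian noise, Pourkamali and Macris \cite{PM} prove one theorem on each: a formula for the mutual information (their Theorem 4) and a trace relation (their Theorem 2). We give simpler proofs of both. We begin with the existing arguments and the ideas that we borrow.

\paragraph{Mutual information.}
The proof in \cite{PM} follows the one for symmetric matrices in \cite{PBM}. It introduces an auxiliary prior with frozen singular values and compares the two free energies by interpolation, Gaussian integration by parts and the Nishimori identity. The resulting error is controlled in Wasserstein distance. The auxiliary model is then solved with tail bounds on the top singular value and the theorem of Guionnet and Huang \cite{GH} on rectangular spherical integrals.

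\paragraph{Spherical integrals and free entropy.}
The theorem of \cite{GH} holds for general pairs of matrices. It combines the joint law of the singular values of $\bY$ with a large deviation principle for the Dyson Bessel process. For the pair $(\sqrt\lambda\bS,\bY)$, Troiani et al.\ \cite{TEKMZ} derived from it a closed form, up to a constant and without claiming full rigor; see \cite{MKMZ,PBM} for the symmetric case. That closed form is essentially the rectangular free entropy of \cite{BGent}. We start from the same joint law as \cite{GH}, but we evaluate it only at a \emph{typical} point, so that no large deviation estimate is needed. Two known ideas enter. One is to spread points apart to bound a Vandermonde determinant from below, as is classical in free entropy computations \cite{Voi,BAG}. The other is that a density smoothed by Gaussian noise has a slowly varying logarithm \cite{PW}.

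\paragraph{Rotational invariant estimators.}
The trace relation is proved in \cite{PM} by the method of \cite{BBP,BGshort}: expected traces are expanded by integration by parts, and each trace is shown to concentrate. We instead recognize the error term as the fluctuation in Stein's unbiased risk estimate \cite{Stein,BZ} for a spectral map. Divergences of such maps were computed in \cite{CST}. We bound the fluctuation by the Gaussian change of variables familiar from Wiener space \cite{UZ}, which is used for a similar purpose in \cite[Appendix B]{CCLZ}.

\paragraph{Main contributions.}
\begin{itemize}
\item We deduce the mutual information formula from a single two-sided bound on the density of $\bY$, inequality \eqref{sandwich}.
\begin{itemize}
\item The proof needs no interpolation, Wasserstein distance or operator norm estimate, and it does not use \cite{GH}. Its only inputs from random matrix theory are the Jacobian of the singular value decomposition and the convergence of the singular value distribution of $\bY$. The latter is already part of the setting of \cite{PM}.
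\item It proves that the log-spherical integral converges and gives the closed form of the limit. The limiting spectrum of the signal need not have a density, a compact support or a finite non-commutative entropy.
\end{itemize}
\item We give a self-contained proof of the trace relation. It holds for every signal and improves the error from $N^{-1}|\im z|^{-3}$ to $N^{-1}|\im z|^{-2}$.
\end{itemize}

Section \ref{sec:model} fixes the model, section \ref{sec:results} states the two theorems, and section \ref{sec:proofs} proves them. The two facts we quote are stated in appendix \ref{app}.

\textit{Notation}: We write $\langle\bA,\bB\rangle=\Tr\bA^\intercal\bB$, without complex conjugation. For $\gamma\in\bR^N$, $\bD(\gamma)$ is the $N\times M$ matrix with diagonal $\gamma$ and zeros elsewhere. The ESD of a matrix is the empirical distribution of its $N$ singular values, and $\boxplus_\alpha$ is the rectangular free convolution \cite{BGconv}.

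\section{Denoising Model}\label{sec:model}

Fix $\lambda>0$ and let
\begin{equation}\label{model}
\bY=\sqrt{\lambda}\,\bS+\bZ\in\bR^{N\times M},
\end{equation}
where $\bZ$ has i.i.d.\ centered Gaussian entries of variance $1/N$. As in \cite{PM}, limits are taken with $N\le M$ and $N/M\to\alpha\in(0,1]$. The noise matrices of the various sizes are drawn independently of each other and of the signals. The limiting ESD of $\bZ$ is the Marchenko--Pastur law $\MP$. If the ESD of $\bS$ converges to $\mu_S$, then by Fact \ref{fact:esd} that of $\bY$ converges to
\[
\mu_Y=\mu_{\sqrt\lambda S}\boxplus_\alpha\MP .
\]

A \textit{rotational invariant estimator} (RIE) keeps the singular vectors of $\bY$ and changes its singular values. The optimal RIE is expressed in \cite{PM} through two functions of $z\in\mathbb{C}\setminus\bR$:
\begin{equation}\label{traces}
G(z)=\frac1N\Tr\bG,\qquad L(z)=\frac1N\Tr\bG\bY\bS^\intercal,\qquad\text{where }\ \bG=(z^2\bI-\bY\bY^\intercal)^{-1}.
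\end{equation}
Only the first one can be computed from the data.

\section{Results for Gaussian Noise}\label{sec:results}

\subsection{RIE}

The trace relation approximates $L$ in terms of $G$. It is proved in section \ref{proof:trace}.

\begin{theorem}[\textbf{Trace relation}]\label{thm:trace}
Let $\alpha_0=N/M$ and $M/N\le K$, and let $\bS$ be any matrix independent of $\bZ$. For $0<|\im z|<1$,
\begin{equation}\label{trace}
L(z)=\frac1{\sqrt\lambda}\Big[G(z)\Big(z^2+1-\frac1{\alpha_0}\Big)-z^2G^2(z)-1\Big]+\epsilon_N,
\qquad
|\epsilon_N|\le\frac{1+|X|}{\sqrt\lambda\,N|\im z|^2},
\end{equation}
where $X$ is a complex sub-Gaussian variable: $\bE e^{t\re X}$ and $\bE e^{t\im X}$ are at most $e^{(1+16K)t^2}$ for all $t\in\bR$.
\end{theorem}

\begin{remark}
This implies Theorem 2 of \cite{PM}, which has $|\im z|^3$ in the denominator and also assumes $\|\bS\|_{\rm op}\le K$. The dependence on the fixed parameter $\lambda$ is left implicit there. We do not prove the rate $(N|\im z|)^{-1}$ conjectured in \cite{PM}.
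\end{remark}

\subsection{Mutual information}

\begin{assumption}\label{as:inv}
The prior $P_S$ is bi-rotational invariant: $\bU\bS\bV^\intercal$ has the law of $\bS$ for all orthogonal $\bU,\bV$.
\end{assumption}

\begin{assumption}\label{as:esd}
Almost surely, the ESD of $\bS$ converges weakly to a non-random probability measure $\mu_S$, and $\nF{\bS}^2\le KN$ for a constant $K$.
\end{assumption}

Assumption \ref{as:inv} is implicit in the statement of \cite[Theorem 4]{PM} and is used throughout its proof. Assumption \ref{as:esd} consists of Assumptions 2 and 3 of \cite{PM}, without their regularity conditions on $\mu_S$.

With $D\bU$ and $D\bV$ the Haar probability measures on $O(N)$ and $O(M)$, the rectangular spherical integral is
\[
\cI(\bA,\bB)=\iint D\bU\,D\bV\,e^{N\langle\bA,\bU\bB\bV^\intercal\rangle}.
\]
Let $\bS^0$ be any sequence of matrices, independent of the noise, whose ESD converges almost surely to $\mu_S$, both weakly and in second moment. One may take $\bS^0=\bS$ whenever the second moment of the ESD of $\bS$ converges to that of $\mu_S$. Set
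\begin{equation}\label{defJ}
\cJ[\mu_{\sqrt\lambda S},\mu_Y]=\lim_{N\to\infty}\frac1{NM}\ln\cI\big(\sqrt\lambda\bS^0,\sqrt\lambda\bS^0+\bZ\big).
\end{equation}
Finally, for a probability measure $\mu$ on $[0,\infty)$ with finite second moment, let
\[
\chi(\mu)=\frac\alpha2\iint\ln|x^2-y^2|\,d\mu(x)\,d\mu(y)+(1-\alpha)\int\ln x\,d\mu(x)\ \in[-\infty,\infty),
\]
where the last term is omitted if $\alpha=1$. The next theorem is proved in section \ref{proof:MI}.

\begin{theorem}[\textbf{Mutual Information}]\label{thm:MI}
Under assumptions \ref{as:inv} and \ref{as:esd}, the limit \eqref{defJ} exists almost surely, is non-random and does not depend on the choice of $\bS^0$. Moreover,
\begin{equation}\label{MI}
\lim_{N\to\infty}\frac1{MN}I_N(\bS;\bY)=\lambda\alpha\int x^2\,d\mu_S(x)-\cJ[\mu_{\sqrt\lambda S},\mu_{\sqrt\lambda S}\boxplus_\alpha\MP],
\end{equation}
and both sides equal $\chi(\mu_Y)-\chi(\MP)$.
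\end{theorem}

Formula \eqref{MI} is Theorem 4 of \cite{PM}. As a check on the closed form, take $\mu_S=\MP$. Then $\mu_Y$ is $\MP$ dilated by $\sqrt{1+\lambda}$, and we find $\frac12\ln(1+\lambda)$, the value for a scalar Gaussian channel.

\begin{remark}[On the definition of $\cJ$]
In \cite{PM}, $\cJ$ is written with $\bS^0=\bS$, and is evaluated in the proof along a matrix $\bS^0$ with i.i.d.\ singular values drawn from $\mu_S$. The convergence of the second moment for $\bS$ is inferred there from the assumptions, but it can fail. For example, start from bounded singular values and raise the largest one to $\sqrt N$. Both limiting measures are unchanged, yet by \eqref{spherical} below the limit along $\bS$ grows by $\lambda\alpha$. So the condition on $\bS^0$ is what makes $\cJ$ a function of the two measures. Theorem \ref{thm:MI} imposes no such condition on the prior itself.
\end{remark}

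\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:trace}}\label{proof:trace}

We use the following lemma, proved in subsection \ref{proof:div}.

\begin{lemma}\label{lem:div}
Let $x$ be a standard Gaussian vector in $\bR^d$, and let $f:\bR^d\to\bR^d$ be $C^1$ with $\|f\|\le a$ and $\|Df\|_{\rm op}\le\ell$ everywhere. Then $W=\dv f(x)-\langle x,f(x)\rangle$ satisfies $\bE e^{tW}\le e^{(a^2+4d\ell^2)t^2}$ for all $t\in\bR$.
\end{lemma}

Condition on $\bS$. Put $\eta=|\im z|$ and $\tilde\bG=(z^2\bI-\bY^\intercal\bY)^{-1}$, and consider the map $\bF(\bY)=\bG\bY$. Its derivative in the direction $\bH$ is
\begin{equation}\label{DF}
D\bF[\bH]=\bG\bH(\bI+\bY^\intercal\bG\bY)+\bF\bH^\intercal\bF=(z\bG)\bH(z\tilde\bG)+\bF\bH^\intercal\bF .
\end{equation}
For real $\gamma$, the numbers $z/(z^2-\gamma^2)$ and $\gamma/(z^2-\gamma^2)$ equal $\frac12\big(\frac1{z-\gamma}\pm\frac1{z+\gamma}\big)$, so their modulus is at most $1/\eta$. Hence $z\bG$, $z\tilde\bG$ and $\bF$ have operator norm at most $1/\eta$, and
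\begin{equation}\label{norms}
\nF{\bF}\le\sqrt N/\eta,\qquad\nF{D\bF[\bH]}\le2\nF{\bH}/\eta^2 .
\end{equation}
We have $\langle\bY,\bF\rangle=N(z^2G-1)$, and the trace of the linear map \eqref{DF} is
\[
\dv\bF=\sum_{i,j}\frac{\partial F_{ij}}{\partial Y_{ij}}=NG\,\big(M+N(z^2G-1)\big)+\langle\bF,\bF\rangle .
\]
Thus $N$ times the square bracket in \eqref{trace} equals $\langle\bY,\bF\rangle-\frac1N\dv\bF+\frac1N\langle\bF,\bF\rangle$. Since $\sqrt\lambda NL=\langle\bY-\bZ,\bF\rangle$, we obtain the exact identity
\[
\sqrt\lambda\,N\eta^2\epsilon_N=X-\frac{\eta^2}N\langle\bF,\bF\rangle,\qquad X:=\eta^2\Big(\frac1N\dv\bF-\langle\bZ,\bF\rangle\Big).
\]
By \eqref{norms}, the term subtracted from $X$ has modulus at most $1$. Next, $X=\dv f(x)-\langle x,f(x)\rangle$ with $x=\sqrt N\bZ$ and $f(x)=\eta^2N^{-1/2}\,\bF(\sqrt\lambda\bS+x/\sqrt N)$. By \eqref{norms} again, lemma \ref{lem:div} applies to $\re f$ and $\im f$ with $d=NM$, $a=1$ and $\ell=2/N$. Then $a^2+4d\ell^2\le1+16K$, which proves the theorem. \hfill$\square$

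\subsubsection{Proof of Lemma \ref{lem:div}}\label{proof:div}

Suppose first that $|t|\ell\le\frac12$. The map $x\mapsto x+tf(x)$ is injective with positive Jacobian, so changing variables in the Gaussian density gives
\[
\bE\Big[\det(\bI+tDf)\,e^{-t\langle x,f\rangle-t^2\|f\|^2/2}\Big]\le1 .
\]
The series of the logarithm gives
\[
\ln\det(\bI+tDf)\ge t\dv f-d\sum_{k\ge2}\frac{|t\ell|^k}k\ge t\dv f-d\ell^2t^2 .
\]
Therefore $\bE e^{tW}\le e^{(a^2/2+d\ell^2)t^2}$.

If $|t|\ell>\frac12$, use $tW\le d|t|\ell+a^2t^2+\|x\|^2/4$ and $\bE e^{\|x\|^2/4}=2^{d/2}\le e^{d/2}$. Both $d|t|\ell$ and $d/2$ are at most $2d\ell^2t^2$, and the claim follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:MI}}\label{proof:MI}

Up to the factor $(N/2\pi)^{NM/2}$, the density of the observation is
\[
p_S(\bY)=\int e^{-\frac N2\nF{\bY-\sqrt\lambda\bX}^2}\,dP_S(\bX).
\]
Each side of \eqref{MI} can be read off from such a density: the left side for the prior $P_S$, and the right side for the uniform prior on an orbit $\{\bU\bA\bV^\intercal\}$. It is therefore enough to show that, to leading order, $\ln p_S(\bY)$ depends on the prior only through $\mu_Y$.

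\begin{proposition}\label{prop}
Under assumptions \ref{as:inv} and \ref{as:esd}, $\chi(\mu_Y)$ and $\chi(\MP)$ are finite, and almost surely
\[
-\frac1{NM}\ln p_S(\bY)\longrightarrow\frac12+\chi(\mu_Y)-\chi(\MP).
\]
\end{proposition}

We will use that, almost surely,
\begin{equation}\label{lln}
\nF{\bZ}^2/M\to1,\qquad\langle\bS,\bZ\rangle/M\to0 .
\end{equation}
Indeed, these variables have means $1$ and $0$, and their variances are $O(N^{-2})$, hence summable.

\subsubsection{Proof of Proposition \ref{prop}}

Let $\gamma\in\cW=\{0\le\gamma_1\le\dots\le\gamma_N\}$ be the vector of singular values of $\bY$. By assumption \ref{as:inv}, $p_S(\bY)=p_S(\bD(\gamma))$. By Fact \ref{fact:svd}, $\gamma$ thus has the probability density
\[
q(\gamma)=c_N\,p_S(\bD(\gamma))\,\Delta(\gamma),\qquad\Delta(\gamma)=\prod_{i<j}(\gamma_j-\gamma_i)(\gamma_j+\gamma_i)\prod_i\gamma_i^{M-N}
\]
on $\cW$, where $c_N$ does not depend on the prior. Note that $\Delta$ does not decrease when all the coordinates and all the gaps between them increase. For $\delta\in(0,1]$, spread the singular values apart by setting
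\[
\gamma^\delta_i=\gamma_i+i\delta/N .
\]
Let $R=\sqrt{\lambda K}+2/\sqrt\alpha$. We claim that almost surely, for all large $N$ and all $\delta\in(0,1]$,
\begin{equation}\label{sandwich}
N^{-N}\ \le\ c_N\,p_S(\bY)\,\Delta(\gamma^\delta)\ \le\ (N/\delta)^N\,e^{(4R+2)\delta N^2}.
\end{equation}
By \eqref{lln}, almost surely $\|\gamma\|=\nF{\bY}\le R\sqrt N$ for all large $N$.

\paragraph{Lower bound.}
A random point rarely falls where its own density is small:
\[
\mathbb{P}\big(q(\gamma)<N^{-N},\ \|\gamma\|\le R\sqrt N\big)\le N^{-N}(R\sqrt N)^N .
\]
This is summable, so almost surely $q(\gamma)\ge N^{-N}$ for all large $N$. It remains to use $\Delta(\gamma^\delta)\ge\Delta(\gamma)$.

\paragraph{Upper bound.}
Let $\tau$ range over the cube $T=\prod_{i=1}^N\big[(2i-1)\delta/N,\,2i\delta/N\big]$. Then $\tau_i\ge i\delta/N$, and $\tau_j-\tau_i\ge(j-i)\delta/N$ for $i<j$. Hence $\gamma+\tau\in\cW$ and $\Delta(\gamma+\tau)\ge\Delta(\gamma^\delta)$. We also have $\|\tau\|\le2\delta\sqrt N$, and $\nF{\bD(\gamma)-\sqrt\lambda\bX}\le2R\sqrt N$ for $P_S$-almost every $\bX$. So replacing $\gamma$ by $\gamma+\tau$ changes the exponent in $p_S(\bD(\gamma))$ by at most
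\[
\frac N2\big(4R\sqrt N\,\|\tau\|+\|\tau\|^2\big)\le(4R+2)\delta N^2 .
\]
Since $q$ is a probability density,
\[
1\ge\int_Tq(\gamma+\tau)\,d\tau\ge(\delta/N)^N\,e^{-(4R+2)\delta N^2}\,c_N\,p_S(\bY)\,\Delta(\gamma^\delta),
\]
which completes the proof of \eqref{sandwich}.

\paragraph{Passing to the limit.}
The spreading also makes $\ln\Delta$ converge like a Riemann sum. We verify this in subsection \ref{proof:riemann}.

\begin{lemma}\label{lem:riemann}
Let $\gamma=\gamma^{(N)}\in\cW$ satisfy $\|\gamma\|^2=O(N)$, and let the empirical distribution of its coordinates converge weakly to $\mu$. For each $\delta\in(0,1]$, $\frac1{NM}\ln\Delta(\gamma^\delta)$ converges to a finite number $\chi_\delta(\mu)$. Moreover $\chi_\delta(\mu)\downarrow\chi(\mu)$ as $\delta\downarrow0$.
\end{lemma}

By Fact \ref{fact:esd}, the lemma applies almost surely with $\mu=\mu_Y$. Put $h_N=-\frac1{NM}\ln\big(c_N\,p_S(\bY)\big)$. Taking logarithms in \eqref{sandwich} gives, for every $\delta\in(0,1]$,
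\[
\chi_\delta(\mu_Y)-(4R+2)\delta\le\liminf_N h_N\le\limsup_N h_N\le\chi_\delta(\mu_Y).
\]
Letting $\delta\downarrow0$ shows that $h_N\to\chi(\mu_Y)$, and the case $\delta=1$ shows that this limit is finite.

To find $c_N$, apply this to the signal $\bS=0$, for which $p_S(\bY)=e^{-N\nF{\bZ}^2/2}$. With \eqref{lln} we get $-\frac1{NM}\ln c_N\to\chi(\MP)-\frac12$. Subtracting this from the limit of $h_N$ proves the proposition. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:riemann}}\label{proof:riemann}

Let $Q$ be the quantile function of $\mu$. Weak convergence implies almost everywhere convergence of quantile functions, so $g_N(s):=\gamma^\delta_{\lceil Ns\rceil}$ tends to $g(s):=Q(s)+\delta s$ for almost every $s\in(0,1)$. With $s,t$ ranging over $(0,1)$,
\[
\frac1{NM}\ln\Delta(\gamma^\delta)=\frac NM\iint_{\lceil Ns\rceil<\lceil Nt\rceil}\ln\big(g_N(t)^2-g_N(s)^2\big)\,ds\,dt+\Big(1-\frac NM\Big)\int\ln g_N(t)\,dt .
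\]
Since $\gamma_j^\delta\pm\gamma_i^\delta\ge(j-i)\delta/N$ for $i<j$, and $\gamma^\delta_j\ge j\delta/N$, we have
\[
\big|\ln\big((\gamma_j^\delta)^2-(\gamma_i^\delta)^2\big)\big|\le2\gamma_j^\delta+2\ln\frac N{(j-i)\delta},\qquad|\ln\gamma_j^\delta|\le\gamma_j^\delta+\ln\frac N{j\delta}.
\]
Now $\|\gamma^\delta\|^2=O(N)$ and $\frac1N\sum_{k=1}^N\ln^2(N/k)\le\int_0^1\ln^2s\,ds=2$. So both integrands are bounded in $L^2$, hence uniformly integrable, and the expression converges to the finite number
\[
\chi_\delta(\mu)=\alpha\iint_{s<t}\ln\big(g(t)^2-g(s)^2\big)\,ds\,dt+(1-\alpha)\int\ln g(t)\,dt .
\]
As $\delta\downarrow0$, $g(t)$ decreases to $Q(t)$, and $g(t)\pm g(s)$ decreases to $Q(t)\pm Q(s)$ for $s<t$. Monotone convergence gives $\chi_\delta(\mu)\downarrow\chi(\mu)$. \hfill$\square$

\subsubsection{Concluding the proof}

\paragraph{The mutual information.}
By definition,
\begin{equation}\label{Idef}
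I_N(\bS;\bY)=\bE\ln\frac{e^{-N\nF{\bZ}^2/2}}{p_S(\bY)}=-\frac{NM}2-\bE\ln p_S(\bY).
\end{equation}
We have $0\le-\frac1{NM}\ln p_S(\bY)\le\frac1{2M}\big(\nF{\bZ}+2\sqrt{\lambda KN}\big)^2$, and the right side is bounded in $L^2$. So we may take expectations in proposition \ref{prop}, which gives
\[
\frac1{MN}I_N(\bS;\bY)\longrightarrow\chi(\mu_Y)-\chi(\MP).
\]

\paragraph{The spherical integral.}
Let $\bA$ be a deterministic sequence with $\nF{\bA}^2=O(N)$ and limiting ESD $\mu_S$, and let $\bB=\sqrt\lambda\bA+\bZ$. Take independent Haar matrices $\bU,\bV$ and put $\tilde\bS=\bU\bA\bV^\intercal$. This signal satisfies both assumptions, and $\bU\bB\bV^\intercal=\sqrt\lambda\tilde\bS+\bU\bZ\bV^\intercal$ is an instance of \eqref{model}, because $\bU\bZ\bV^\intercal$ is a copy of $\bZ$ independent of $(\bU,\bV)$. Expanding the square in the definition of $p_{\tilde S}$,
\begin{equation}\label{orbit}
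p_{\tilde S}(\bU\bB\bV^\intercal)=p_{\tilde S}(\bB)=e^{-\frac N2(\nF{\bB}^2+\lambda\nF{\bA}^2)}\,\cI(\sqrt\lambda\bA,\bB).
\end{equation}
By \eqref{lln}, $\nF{\bB}^2=\lambda\nF{\bA}^2+M+o(N)$. Proposition \ref{prop} for $\tilde\bS$ therefore says that, almost surely,
\begin{equation}\label{spherical}
\frac\lambda M\nF{\bA}^2-\frac1{NM}\ln\cI\big(\sqrt\lambda\bA,\sqrt\lambda\bA+\bZ\big)\longrightarrow\chi(\mu_Y)-\chi(\MP).
\end{equation}
Condition on the sequence $\bS^0$ and take $\bA=\bS^0$. The first term tends to $\lambda\alpha\int x^2\,d\mu_S$. Hence the limit \eqref{defJ} exists, and the right side of \eqref{MI} also equals $\chi(\mu_Y)-\chi(\MP)$. \hfill$\square$

\begin{remark}[A version for finite $N$]
The link between the two sides of \eqref{MI} can also be seen before taking limits, although the proof above does not need this. Write $\bS=\bU\bD(\sigma)\bV^\intercal$, where the vector $\sigma$ of ordered singular values and the Haar matrices $\bU,\bV$ are independent. The chain rule gives $I_N(\bS;\bY)=I(\bS;\bY\,|\,\sigma)+I(\sigma;\bY)$. The first term is computed exactly by \eqref{Idef} and \eqref{orbit}. The second is at most $I(\sigma;\bY,\bU,\bV)$, the information carried by $N$ scalar Gaussian channels. Bounding it by their capacity,
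\[
0\le I_N(\bS;\bY)-\Big(\lambda N\,\bE\nF{\bS}^2-\bE\ln\cI(\sqrt\lambda\bS,\bY)\Big)\le\frac N2\ln(1+\lambda KN).
\]
\end{remark}

\appendix
\section{Reminder on Singular Values of Random Matrices}\label{app}

\begin{fact}[{Jacobian of the singular value decomposition, \cite[Proposition 4.1.3]{AGZ}}]\label{fact:svd}
Let $N\le M$. There is a constant $C_{N,M}>0$ such that every Borel function $\varphi\ge0$ on $\bR^{N\times M}$ which depends only on the singular values satisfies
\[
\int\varphi(\bY)\,d\bY=C_{N,M}\int_{0\le\gamma_1\le\dots\le\gamma_N}\varphi(\bD(\gamma))\prod_{i<j}(\gamma_j^2-\gamma_i^2)\prod_i\gamma_i^{M-N}\,d\gamma .
\]
\end{fact}

\begin{fact}[{Limiting ESD of the observation, \cite[Theorem 1.1]{DS}}]\label{fact:esd}
In model \eqref{model}, let $N/M\to\alpha\in(0,1]$, and let the ESD of $\bS$ converge weakly, almost surely, to a non-random probability measure $\mu_S$. Then the ESD of $\bY$ converges weakly, almost surely, to a non-random probability measure $\mu_Y$ which depends only on $\mu_S$, $\lambda$ and $\alpha$.
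\end{fact}

This limit is the measure denoted by $\mu_{\sqrt\lambda S}\boxplus_\alpha\MP$ \cite{BGconv}, with measures on $[0,\infty)$ identified with their symmetrizations. The proofs use no other property of the rectangular free convolution.

\end{document}
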